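# The Price of Packing in Dyadic Factorization of Sparse Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kos, Podgórski and Wu proposed to find the dyadic (nested dissection) structure of a sparse positive definite matrix by repeatedly packing it towards the diagonal and cutting it. Their packing criterion is the $\ell_1$-norm of the row half-widths. We determine how much storage this scheme loses against the best dyadic structure when the packings are computed exactly. We consider balanced cutting rules, which keep a fixed fraction of consecutive packed rows out of each diagonal block. For $d\times d$ matrices with at most $\Delta\ge5$ nonzeros per row, large $d/\Delta$, and fixed $1\le p<\infty$, the worst-case loss of $\ell_p$ packing under the best such rule is of order
$$\Delta\left(\frac{d/\Delta}{\log (d/\Delta)}\right)^{1-1/p}.$$
The loss in flops is the square of this. Thus the $\ell_1$ criterion loses $\Theta(\Delta)$, whatever the dimension. With balanced cuts, no other symmetric norm and no fixed neighborhood order can improve on this rate. The upper bound uses a minimum cut, whereas the originally proposed cutting rule can lose a factor of order $d/\log d$ for bounded $\Delta$. Finally, exact minimization of one-sided half-widths reduces the loss to an absolute constant for every sparsity pattern.

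## 1. Introduction

A positive definite matrix $\boldsymbol\Sigma$ is inverted as soon as one has a matrix $\mathbf P$ with
$$\mathbf P^\top\boldsymbol\Sigma\mathbf P=\mathbf I,$$
since then $\boldsymbol\Sigma^{-1}=\mathbf P\mathbf P^\top$. Nested dissection [2, 3] keeps $\mathbf P$ sparse by removing a separator and treating the two remaining parts independently. Its cost is decided by the choice of separators.

Kos, Podgórski and Wu [1] proposed to obtain the separators from a layout problem. They permute the matrix so that the sum of the half-widths of its rows is small. They then cut the packed matrix into two diagonal blocks and a separating *cross*, and repeat within each block. Their examples are encouraging, but they leave the cutting rule and the analysis of the iteration open. This raises the question of how well the scheme can perform with a perfect packing algorithm, and whether another criterion would do better.

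We measure performance by the *loss*, the size of the resulting dyadic pattern of $\mathbf P$ divided by the smallest possible size. As in [1], crosses are stored as dense blocks. The table gives our main contributions for exactly optimal packings of matrices with at most $\Delta\ge5$ nonzeros per row and large $d/\Delta$.

| Criterion | Cutting rule | Worst-case loss |
|---|---|---|
| $\ell_1$ | largest zero rectangle, as in [1] | $\Omega(d/\log d)$, already for $\Delta=402$ |
| $\ell_1$ | best balanced rule | $\Theta(\Delta)$ |
| $\ell_p$, fixed $1<p<\infty$ | best balanced rule | $\Theta\big(\Delta^{1/p}(d/\log(d/\Delta))^{1-1/p}\big)$ |
| $\ell_\infty$ (bandwidth) | any balanced rule | $d^{1-o(1)}$ for fixed $\Delta$ |
| any symmetric norm | any balanced rule | $\Omega(\Delta)$ |
| one-sided $\ell_1$ | smallest middle front | at most $168$ |

The lower bounds for balanced rules also hold for constant-factor approximate packings and for neighborhoods of any fixed order. The upper bounds assume that packings of the stated accuracy are supplied. They concern the criteria, and they are not guarantees for the multidimensional scaling heuristic of [1].

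Earlier work mostly goes from separators to orderings. Good separators give polylogarithmic approximations of elimination tree height [4, 5] and of layout objectives [6], and they bound envelope sizes [7]. The closest result in our direction is that of Guattery and Miller [8], who showed that cutting a spectral ordering can miss the best separator by a polynomial factor. Our construction develops their idea of tying long paths together with trees. We are not aware of earlier matching bounds for dissections obtained from optimal layouts.

Several tools are borrowed. Rounding an ordering by a minimum cut between its two ends is used by Lang [9]. The charging argument in Lemma 2.3 follows Charikar and Chatziafratis [10], and Lemma 2.4 is a form of the Garsia–Neveu inequality [11]. Regrouping an optimal ordering along a cut, and uncrossing it by submodularity, are used for cutwidth in [12].

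The paper is organized as follows. Section 2 defines dyadic structures and their costs. Section 3 treats cutting rules and proves the upper bounds. The matching lower bound is in Section 4, and the one-sided criterion is in Section 5. Auxiliary proofs are given in the Appendix.

## 2. Dyadic structures and their costs

Let $\boldsymbol\Sigma$ be a $d\times d$ positive definite matrix, and let $G$ be the graph of its nonzero entries on $[d]=\{1,\dots,d\}$. By diagonal dominance, every graph arises in this way. We write $D_i=\{j:\boldsymbol\Sigma_{ij}\ne0\}$, so that $i\in D_i$, and assume $|D_i|\le\Delta$. The pattern $\boldsymbol\Sigma(t)$ joins indices at distance at most $t$ in $G$. Notions applied to a set $U\subseteq[d]$ refer to the subgraph induced on $U$.

**Definition 2.1.** For an ordering $\pi:U\to[n]$, where $n=|U|$, the *half-width* of $i$ is
$$l_i^{(\pi)}=\max\{|\pi(i)-\pi(j)|:j\in D_i\cap U\}.$$
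The ordering is a *$K$-optimal packing* for a given norm if $\|\boldsymbol l^{(\pi)}\|$ is at most $K$ times its minimum. It is *optimal* if $K=1$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Definition 2.2.** A *dyadic structure* on a nonempty set $U$ consists of a partition $U=A\cup X_U\cup B$ and of dyadic structures on those of $A,B$ that are nonempty. We require that $A\ne U$, $B\ne U$, and that no edge joins $A$ to $B$. The sets $U$ occurring in the recursion are the *nodes*, the sets $A,B$ are the *blocks* of $U$, and $X_U$ is its *cross*. For a structure on $[d]$, put
$$r_i=\sum_{U\ni i}|X_U|,\qquad i\in[d].$$
For $1\le q<\infty$, let $\Phi_q(\boldsymbol\Sigma)$ be the minimum of $\|\mathbf r\|_q$ over all structures. The *$q$-loss* of a structure is $\|\mathbf r\|_q/\Phi_q(\boldsymbol\Sigma)$.

These are the dyadic patterns of [1] with blocks of arbitrary sizes. Row $i$ of the factor $\mathbf P$ has $r_i$ stored entries, so the storage is $\|\mathbf r\|_1=\sum_U|U||X_U|$. With classical block products, the sequential orthogonalization of [1] spends of the order of $|X_U|\sum_{U'\subseteq U}|U'||X_{U'}|$ flops at the node $U$, where $U'$ runs over nodes. These terms sum to a number between $\|\mathbf r\|_2^2/2$ and $\|\mathbf r\|_2^2$. Thus the $1$-loss measures storage, and the squared $2$-loss measures flops. No $q$-loss exceeds $d$.

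An *elimination forest* on $U$ is a rooted forest in which the two ends of every edge of the graph are an ancestor and a descendant. Let $F_v$ be the subtree of $v$, and let $h_i$ be the depth of $i$, with roots at depth one. Then $\sum_ih_i=\sum_v|F_v|$. Every connected set has a member that is an ancestor of all its other members.

Arranging each cross as a chain turns a dyadic structure into a forest with $h_i\le r_i$. Conversely, a forest gives a structure with crosses of size zero or one and $r_i=h_i$. Hence $\Phi_q$ is also the minimum of $\|\mathbf h\|_q$. In particular, $\Phi_1$ is the least number of structural nonzeros of an inverse Cholesky factor over all orderings, see [13].

We write $\Phi(U)$ for $\Phi_1$ of the principal submatrix on $U$. Restricting the ancestor relation of a forest on $V$ to its subsets gives
$$\Phi(U)\le\sum_{i\in U}h_i\quad(U\subseteq V),\qquad \sum_j\Phi(U_j)\le\Phi(V)\quad(U_j\subseteq V\text{ disjoint}).\tag{1}$$

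For $\theta\ge1$, let $\sigma_\theta(U)$ be the least size of a set whose removal from $U$ leaves only components with at most $|U|/\theta$ vertices. The next two lemmas are proved in the Appendix.

**Lemma 2.3.** *The following properties hold.*

*i) For $1\le p<\infty$, every set $U$ of $n$ indices has an ordering with $\|\boldsymbol l^{(\pi)}\|_p^p\le\Delta n^{p-1}\Phi(U)$.*

*ii) If $Q$ is the vertex set of a path and $|Q|=k$, then $\Phi(Q)\ge\frac12k\ln(1+k)$.*

*iii) Suppose that every block of a dyadic structure has at most $3/4$ of the size of its node. Then every node $V$ satisfies $\sum_{U\subseteq V}|U|\,\sigma_\theta(U)\le4\theta\,\Phi(V)$, where the sum is over nodes.*

**Lemma 2.4.** *If $\sum_{U\subseteq V}|U||X_U|\le M\Phi(V)$ for every node $V$, then the $q$-loss is at most $qM$ for all $1\le q<\infty$.*

## 3. Iterated packing and its loss

### 3.1. The zero-rectangle rule

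The rule of [1] selects positions $i<j$ such that no edge joins a position at most $i$ to a position at least $j$. Among such pairs it maximizes $i(d+1-j)$. The positions strictly between $i$ and $j$ form the cross. Two outlying edges defeat this rule even when the packing is optimal.

**Theorem 3.1.** *Let $d\ge10^6$ be divisible by $12$. Let $\boldsymbol\Sigma$ have the full band pattern of half-bandwidth $200$, together with the edges $\{1,2d/3\}$ and $\{d/3,d\}$. For every optimal $\ell_1$ packing of $\boldsymbol\Sigma$, the zero-rectangle rule returns a cross with more than $d/4$ indices. Every $q$-loss is therefore $\Omega(d/\log d)$.*

The proof is in the Appendix. It shows that the packing places every index within $d/25$ of its position in the band, up to reversal. The failure comes from requiring the cross to be contiguous.

### 3.2. The minimum-cut rule

We replace contiguity by a much weaker link between the cut and the packing.

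**Definition 3.2.** Let $0<\gamma\le1/4$. A partition $A\cup X\cup B$ of $n$ indices is *$\gamma$-balanced for $\pi$* if some $\lceil\gamma n\rceil$ consecutive positions contain no index of $A$, and some $\lceil\gamma n\rceil$ consecutive positions contain no index of $B$. A cutting rule is *$\gamma$-balanced* if it always returns such a partition.

**Algorithm 1 (Iterated packing).** The input is a set $U$ of $n$ indices, initially $[d]$.

1. If $n=1$, set $X_U=U$ and stop.
2. Obtain a $K$-optimal $\ell_p$ packing $\pi$ of $U$. Let $L$ and $R$ be its first and last $\lceil n/4\rceil$ indices.
3. Let $X_U$ be a smallest vertex set meeting every path in $U$ from $L$ to $R$.
4. Let $A$ be the union of the components of $U\setminus X_U$ that meet $L$, and let $B=U\setminus(A\cup X_U)$. Recurse on the nonempty blocks.

Step 3 is a maximum-flow computation. The block $A$ avoids $R$ and the block $B$ avoids $L$. The rule is therefore $1/4$-balanced, and both blocks have at most $3n/4$ indices.

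By Menger's theorem there are $|X_U|$ vertex-disjoint paths from $L$ to $R$. For $n\ge2$, the ends of each such path $Q$ are at least $n+1-2\lceil n/4\rceil\ge n/3$ positions apart. Hence
$$\sum_{i\in Q}l_i^{(\pi)}\ge n/3.\tag{2}$$

From now on we write
$$x=\max\{3,d/\Delta\},\qquad\rho_p(d,\Delta)=\Delta\,(x/\ln x)^{1-1/p}.$$

**Theorem 3.3.** *For every $\boldsymbol\Sigma$ with at most $\Delta$ nonzeros per row and every $1\le q<\infty$, the $q$-loss of Algorithm 1 is at most*

*i) $Cq\Delta(1+\varepsilon\ln d)$ if $p=1$ and $K=1+\varepsilon$, where $C$ is an absolute constant;*

*ii) $C_{p,K}\,q\,\rho_p(d,\Delta)$ if $1<p<\infty$.*

For optimal $\ell_1$ packings, (2) and Lemma 2.3 i) bound the cost of each level of the recursion by $O(\Delta\Phi_1)$. This only gives the loss $O(\Delta\log d)$. The logarithm is removed by the next lemma, which shows that a nearly optimal packing cannot conceal a small separator.

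**Lemma 3.4.** *If $p=1$ and $K=1+\varepsilon$, then every node $U$ of size $n$ satisfies*
$$n|X_U|\le25\Delta\,n\,\sigma_{48}(U)+24\varepsilon\Delta\,\Phi(U).$$

*Proof.* The case $n=1$ is trivial. Let $S$ attain $\sigma_{48}(U)$, and put $Z=U\cap\bigcup_{v\in S}D_v$, so that $|Z|\le\Delta|S|$. Form a new ordering that lists the components of $U\setminus S$ one after another, each in the order given by $\pi$, and then lists $S$. Write $l_i$ and $l_i'$ for the old and new half-widths.

If $i\notin Z$, all neighbors of $i$ lie in its component, so $l_i'\le l_i$. If $i\in Z$, then $l_i'\le n$. By Lemma 2.3 i), the value of $\pi$ exceeds the minimum by at most $\varepsilon\Delta\Phi(U)$. Therefore
$$\sum_{i\notin Z}(l_i-l_i')\le n|Z|+\varepsilon\Delta\Phi(U).\tag{3}$$

At least $|X_U|-|Z|$ of the disjoint paths from $L$ to $R$ avoid $Z$. Let $Q$ be one of them, and let $Y$ be the component containing it. The real intervals $J_i=[\pi(i)-l_i,\pi(i)+l_i]$, $i\in Q$, cover a segment of length at least $n/3$.

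Call $i\in Q$ *tight* if $l_i'>l_i/2$. The interval $J_i$ contains more than $l_i'$ positions of $Y$. For tight $i$, its length is thus less than $4|J_i\cap\pi(Y)|$. Take a minimal subfamily of the tight intervals with the same union. It covers no point more than twice, so this union has length at most $8|Y|\le n/6$.

The remaining indices of $Q$ therefore satisfy $\sum2l_i\ge n/6$. Each of them has $l_i-l_i'\ge l_i/2$, so $Q$ contributes at least $n/24$ to the left side of (3). Consequently
$$(|X_U|-|Z|)\,n/24\le n|Z|+\varepsilon\Delta\Phi(U),$$
which proves the lemma. ∎

*Proof of Theorem 3.3.* We verify the hypothesis of Lemma 2.4 at a node $V$. The nodes $j$ levels below $V$ are disjoint and have size at most $(3/4)^jd$. By (1), their values of $\Phi$ sum to at most $\Phi(V)$.

For i), sum Lemma 3.4 over the nodes and apply Lemma 2.3 iii). This gives
$$M=4800\Delta+24\varepsilon\Delta(1+\log_{4/3}d).$$

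For ii), singleton nodes contribute at most $|V|\le\Phi(V)$. Consider a node $U$ with $n\ge2$, its $|X_U|$ disjoint paths, and a threshold $\kappa>0$. By (2) and Hölder's inequality, a path with at most $\kappa$ vertices contributes at least $(n/3)^p\kappa^{1-p}$ to
$$\|\boldsymbol l^{(\pi)}\|_p^p\le K^p\Delta n^{p-1}\Phi(U).$$
By (1) and Lemma 2.3 ii), at most $2\Phi(U)/(\kappa\ln(1+\kappa))$ paths have more than $\kappa$ vertices. Adding the two counts yields
$$n|X_U|\le\left((3K)^p\Delta\kappa^{p-1}+\frac{2n}{\kappa\ln(1+\kappa)}\right)\Phi(U).$$

Put $\kappa_0=(x/\ln x)^{1/p}$, and use $\kappa=0.9^j\kappa_0$ at level $j$ below $V$. By concavity, $\ln(1+\kappa)\ge0.9^j\ln(1+\kappa_0)$. Since $p>1$ and $0.75<0.9^2$, both terms are bounded by convergent geometric series in $j$. We obtain
$$M\le1+C'_{p,K}\left(\Delta\kappa_0^{p-1}+\frac{\Delta x}{\kappa_0\ln(1+\kappa_0)}\right).$$
Finally, $\kappa_0^p\ge\sqrt x$ gives $\ln(1+\kappa_0)\ge(\ln x)/(2p)$. The last fraction is thus at most $2p\Delta\kappa_0^{p-1}$, and $\Delta\kappa_0^{p-1}=\rho_p(d,\Delta)$. ∎

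## 4. A matching lower bound

The next result constrains only the first cut. The rule may inspect the whole matrix, and the two blocks may afterwards be treated in any way.

**Theorem 4.1.** *Fix $1\le p<\infty$, $K\ge1$, an integer $t\ge1$, and $0<\gamma\le1/4$. There are constants $c,C>0$, depending only on these parameters, with the following property.*

*For all integers $\Delta\ge5$ and $d\ge C\Delta$ there is an irreducible positive definite $d\times d$ matrix $\boldsymbol\Sigma$, with at most $\Delta$ nonzeros per row, for which the following holds. If $\pi$ is any $K$-optimal $\ell_p$ packing of $\boldsymbol\Sigma(t)$, then every dyadic structure of $\boldsymbol\Sigma$ whose first partition is $\gamma$-balanced for $\pi$ has $q$-loss at least*
$$c\,\rho_p(d,\Delta)\qquad\text{for all }1\le q<\infty.$$
*The same conclusion holds if $\pi$ is instead $K$-optimal for the $\ell_\infty$-norm. For $p=1$, it holds if $\pi$ is $K$-optimal for any symmetric norm.*

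Together with Theorem 3.3, this determines the price of packing.

**Corollary 4.2.** *Fix $1\le p<\infty$ and $0<\gamma\le1/4$. Let $\Delta\ge5$, and let $d/\Delta$ be sufficiently large. Over all $\gamma$-balanced rules, the smallest worst-case loss of iterated optimal $\ell_p$ packing is $\Theta(\rho_p(d,\Delta))$ in storage and $\Theta(\rho_p(d,\Delta)^2)$ in flops.*

### 4.1. The construction

The graph consists of many parallel paths held together by a few ties. Removing the ties is cheap for a dissection, but stretching them is expensive for a packing. A good packing must therefore lay the paths side by side, and a balanced cut must then sever at least half of them.

We use the existence of cubic expanders [14]. There is $\beta>0$ such that for every even $m\ge4$ some cubic graph $H$ on $m$ vertices has at least $\beta|Y|$ edges leaving each set $Y$ with $|Y|\le m/2$. Let $g$ be a real function on the vertices of $H$ with median $\xi$. Integrating over the level sets of $g$ above and below $\xi$ gives
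$$\sum_v|g(v)-\xi|\le\beta^{-1}\sum_{uv\in E(H)}|g(u)-g(v)|.\tag{4}$$

Let $s$ be an integer constant, to be chosen in Lemma 4.4, and let $x=d/\Delta$ be large. Set
$$m=2\lceil\ln x\rceil,\quad b=\Big\lfloor\frac{\Delta-1}3\Big\rfloor,\quad a=\frac{3mb}2,\quad z=\Big\lfloor\Big(1-\frac1p\Big)\log_2\frac da\Big\rfloor,\quad w=2^za.$$
Then
$$\frac{m\Delta}4\le a\le\frac{m\Delta}2,\qquad\tfrac12a^{1/p}d^{1-1/p}\le w\le a^{1/p}d^{1-1/p}.\tag{5}$$
In particular $a\ge\Delta$, and $w/d\to0$ as $x\to\infty$, uniformly in $\Delta$.

**Ties.** A tie starts from the $m$ vertices of $H$, called its *core*. Each edge of $H$ is replaced by $b$ new vertices, called *anchors*, each adjacent to both ends of that edge. Each of the $a$ anchors is the root of a complete binary tree with $2^z$ leaves. If $z=0$, the anchor is itself the leaf. A tie has $w$ leaves and $w-a+m\le w$ other vertices. We take $s$ identical copies.

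**Strands.** There are $w$ disjoint paths, called strands. Each consists of $s$ consecutive *segments* of $k$ vertices, followed by a tail. The first vertex of segment $j$ on strand $u$ is leaf $u$ of tie $j$. We take the largest $k$ for which the graph without tails has at most $d$ vertices. Fewer than $sw$ vertices remain, and they form the tails, at most $s$ in each.

**Columns.** Column $j$ is the union of the $j$-th segments, and it has $kw$ vertices. We have $skw\le d$, and fewer than $2sw$ vertices lie outside the columns.

The graph is connected. Core vertices have degree $3b\le\Delta-1$ and all others have degree at most $4$, so $|D_i|\le\Delta$.

**Proposition 4.3.** *This graph has an ordering with all half-widths at most $2w$. It also has an elimination forest with all depths at most $C_1s\ln x$, where $C_1$ is an absolute constant.*

*Proof.* For $j=1,\dots,s$, list the non-leaf vertices of tie $j$, and then list column $j$ in $k$ layers, each taking the next vertex of every strand. List the tails last, also in layers. Every edge then has length at most $2w$.

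For the forest, place all $sm$ core vertices in a chain at the top. Each remaining component consists of $s$ corresponding binary trees and their strands. Removing the $s$ roots splits it into two components of the same kind. After $z\le\log_2x$ rounds only single strands remain. Each has at most $s(k+1)\le2d/w\le2x$ vertices and is bisected recursively. The depth is at most $sm+sz+\lceil\log_2(2x+1)\rceil$. ∎

### 4.2. Good packings align the strands

**Lemma 4.4.** *Given $p$, $\gamma$ and $K'$, one can choose $s$ so that the following holds for all sufficiently large $x$. If*
$$\|\boldsymbol l^{(\pi)}\|_p\le K'w\,d^{1/p},\tag{6}$$
*then any $\lceil\gamma d\rceil$ consecutive positions meet at least $3w/4$ strands.*

*Proof.* Let $\xi_j$ be a median of the positions of the $j$-th core. We first bound
$$W=\sum_{j=1}^s\ \sum_{v\in\text{column }j}|\pi(v)-\xi_j|.$$
For $0\le y\le z$, let $\mu_y$ be the mean half-width of the $sa2^y$ tree vertices at level $y$, the anchors being at level $0$. Hölder's inequality, (5) and (6) give
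$$\mu_y\le(sa2^y)^{-1/p}K'wd^{1/p}\le K'd\,(s2^y)^{-1/p},\qquad\|\boldsymbol l^{(\pi)}\|_1\le K'wd.$$

From each column vertex, walk back along its segment to the leaf, up the tree to the anchor, and on to an adjacent core vertex. The length of a step is at most the half-width of the vertex it leaves. By the triangle inequality, $W$ is at most the sum of three contributions.

- *Steps along segments.* Each vertex is left in this way by at most $k$ walks. These steps contribute at most $k\|\boldsymbol l^{(\pi)}\|_1\le K'd^2/s$.
- *Steps up the trees and into the cores.* A vertex at level $y$ lies on $kw/(a2^y)$ walks. Level $y$ contributes at most $skw\mu_y\le d\mu_y$.
- *Distances from core vertices to the medians.* If $i$ is any of the $b$ anchors of an edge $uv$ of $H$, then $|\pi(u)-\pi(v)|\le2l_i^{(\pi)}$. By (4), the distances of all core vertices from their medians sum to at most $2sa\mu_0/(b\beta)$. At most $3bkw/a$ walks end at each core vertex, so the contribution is at most $6d\mu_0/\beta$.

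Altogether,
$$W\le K'd^2s^{-1/p}\left(1+\frac1{1-2^{-1/p}}+\frac6\beta\right).$$
Choose $s$ so that the right side is at most $\gamma^2d^2/400$.

Call a vertex of column $j$ *stray* if it is more than $\gamma d/8$ away from $\xi_j$. There are at most $\gamma d/50$ stray vertices. Call a column *bad* if more than a quarter of its vertices are stray. The bad columns contain at most $4\gamma d/50$ vertices. For large $x$, at most $2sw\le\gamma d/10$ vertices lie outside the columns. These three classes together have at most $\gamma d/5$ vertices.

Let $I$ be an interval of $\lceil\gamma d\rceil$ positions. At least $\gamma d/2-2>\gamma d/5$ of them are at distance at least $\gamma d/4$ from both ends of $I$. One of these holds a non-stray vertex $v$ of a column that is not bad. All non-stray vertices of that column are within $\gamma d/4$ of $v$, so they lie in $I$. There are at least $3kw/4$ of them, and each strand contains at most $k$. ∎

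*Proof of Theorem 4.1.* In the ordering of Proposition 4.3, all half-widths of $\boldsymbol\Sigma(t)$ are at most $2tw$. Let $\boldsymbol l'$ be the half-width vector of $\boldsymbol\Sigma(t)$ under $\pi$. It dominates that of $\boldsymbol\Sigma$. Hence (6) holds with $K'=2Kt$ whenever $\pi$ is $K$-optimal for $\ell_p$ or $\ell_\infty$.

A symmetric norm is monotone on nonnegative vectors. Averaging $\boldsymbol l'$ over all permutations of its coordinates shows that a $K$-optimal packing for such a norm satisfies
$$\frac{\|\boldsymbol l'\|_1}d\,\|\mathbf 1\|\le\|\boldsymbol l'\|\le2Ktw\,\|\mathbf 1\|.$$
This gives (6) for $p=1$.

Now let $A\cup X\cup B$ be $\gamma$-balanced for $\pi$. By Lemma 4.4, at least $w/2$ strands meet both intervals of Definition 3.2. Such a strand is contained neither in $A$ nor in $B$, so it meets $X$. Thus $r_i\ge|X|\ge w/2$ for all $i$. By Proposition 4.3, every $q$-loss is at least $w/(2C_1s\ln x)$. Finally, (5) gives $w\ge\frac14\rho_p(d,\Delta)\ln x$. ∎

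**Remark 1.** The statement about the $\ell_\infty$-norm holds for every finite $p$. Hence bandwidth minimization with balanced cuts has worst-case loss $d^{1-o(1)}$, already with five nonzeros per row.

## 5. One-sided packing

The factor $\Delta$ has a simple source. When a separator vertex is far from its neighbors, the half-width criterion charges every one of their rows. If rows are measured on one side of the diagonal only, that vertex can be placed first, and then only its own row is charged. This leads to the classical envelope criterion, see [7], which we write as
$$E(\pi)=\sum_{i\in U}e_i,\qquad e_i=\max_{j\in D_i\cap U}\pi(j)-\pi(i).$$

The *front* of a set $T\subseteq U$ consists of its members that have a neighbor in $U\setminus T$. Let $f(T)$ be the size of the front, and let $T_y$ be the set of the first $y$ indices of $\pi$. Then $E(\pi)=\sum_yf(T_y)$.

**Algorithm 2 (One-sided iterated packing).** The input is a set $U$ of $n$ indices, initially $[d]$.

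1. If $n=1$, set $X_U=U$ and stop.
2. Obtain an ordering $\pi$ of $U$ that minimizes $E$, and put $\nu=\lceil n/4\rceil$.
3. Choose $y\in[\nu,n-\nu]$ minimizing $f(T_y)$, and let $X_U$ be the front of $T_y$.
4. Recurse on the nonempty sets among $A=T_y\setminus X_U$ and $B=U\setminus T_y$.

**Theorem 5.1.** *For every positive definite matrix and every $1\le q<\infty$, the $q$-loss of Algorithm 2 is at most $168q$.*

*Proof.* Both blocks have at most $3n/4$ indices. By Lemmas 2.3 iii) and 2.4, it suffices to prove $|X_U|\le7\sigma_6(U)$. This is clear for $n=1$. Otherwise, call $T$ *feasible* if $T_\nu\subseteq T\subseteq T_{n-\nu}$, and let $w$ be the minimum of $f$ over feasible sets.

We first show that $|X_U|=w$. The function
$$f(T)=|T|-|\{i\in U:D_i\cap U\subseteq T\}|$$
is submodular. Let $T$ attain $w$, and suppose that $f(T_y)>w$ for all $y\in[\nu,n-\nu]$. Move $T$ to the beginning, keeping the order within $T$ and within its complement. The prefix ending at the index $\pi^{-1}(y)$ becomes $T_y\cap T$ if this index is in $T$, and $T_y\cup T$ otherwise.

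For $y\notin[\nu,n-\nu]$ this prefix is unchanged. For the other $y$ both sets are feasible, and
$$f(T_y\cap T)+f(T_y\cup T)\le f(T_y)+w$$
shows that neither has a larger front than $T_y$. At the last index of $T$ the front strictly decreases. This contradicts the minimality of $E(\pi)$, so $|X_U|=w$.

Next we find $w$ disjoint paths inside $T_{n-\nu}$ from $T_\nu$ to the front of $T_{n-\nu}$. Suppose that $Z\subseteq T_{n-\nu}$ meets all such paths. Add to $Z$ the vertices reachable from $T_\nu\setminus Z$ within $T_{n-\nu}\setminus Z$. The resulting set is feasible and its front lies in $Z$. So $|Z|\ge w$, and Menger's theorem gives the paths.

Finally, let $S$ attain $\sigma_6(U)$. List $S$ first and then the components of $U\setminus S$, each in the order given by $\pi$. The terms of $E$ indexed by $S$ increase by at most $n|S|$ in total. For $i$ in a component $Y$, the term $e_i$ decreases by at least the number of positions in $(\pi(i),\pi(i)+e_i]$ that are not occupied by $Y$.

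Consider one of the paths that avoids $S$. Its ranges $(\pi(i),\pi(i)+e_i]$ cover the positions $\nu+1,\dots,n-\nu+1$. There are at least $n/3$ such positions, and the component of the path occupies at most $n/6$ of them. The path thus saves at least $n/6$. Minimality of $E(\pi)$ gives $(w-|S|)n/6\le n|S|$, that is, $w\le7|S|$. ∎

## 6. Conclusions

With optimal packings and balanced cuts, the $\ell_1$ criterion of [1] is the best symmetric norm of the half-widths up to a constant factor. It is also the only $\ell_p$-norm whose loss does not grow with the dimension. Its loss $\Theta(\Delta)$ is attained by a minimum cut and is not attained by the zero-rectangle rule. Measuring each row on one side removes the dependence on $\Delta$.

Two cases are not settled here. For $(1+\varepsilon)$-optimal $\ell_1$ packings our bounds match when $\varepsilon=O(1/\log d)$, while for constant $\varepsilon$ they differ by a factor $\log d$. Also, Theorem 4.1 does not cover rules that split off only a vanishing fraction of the indices at each step.

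## Appendix A. Additional Technical Results

*Proof of Lemma 2.3.* For i), take a forest attaining $\Phi(U)$ and list it in postorder, so that every subtree is contiguous. An edge whose upper end is $v$ has length less than $|F_v|$. Hence $(l_i^{(\pi)})^p\le\sum_{v\in D_i\cap U}|F_v|^p$. Summing over $i$ gives at most $\Delta\sum_v|F_v|^p\le\Delta n^{p-1}\Phi(U)$.

For ii), let $N_j$ be the number of vertices of depth at most $j$ in an elimination forest on $Q$. Removing them leaves at most $N_j+1$ subpaths. Each is connected and so contains at most one vertex of depth $j+1$. Thus $N_{j+1}\le2N_j+1$, and $N_j\le2^j-1$. The $u$-th smallest depth is therefore at least $\log_2(u+1)$. The depths sum to at least $\log_2((k+1)!)\ge\frac12k\ln(1+k)$.

For iii), take a forest attaining $\Phi(V)$. For a node $U\subseteq V$, let
$$S_U=\{v\in U:|F_v|>|U|/\theta\}.$$
A component of $U\setminus S_U$ lies in the subtree of one of its members, so it has at most $|U|/\theta$ vertices. Hence $\sigma_\theta(U)\le|S_U|$. For fixed $v$, the nodes with $v\in S_U$ form a chain. Their sizes are below $\theta|F_v|$, and each is at most $3/4$ of the preceding one. They sum to at most $4\theta|F_v|$, and summing over $v$ completes the proof. ∎

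*Proof of Lemma 2.4.* The case $q=1$ is the hypothesis for $V=[d]$. Let $q>1$, and let $\mathbf h$ be the depth vector of a forest attaining $\Phi_q$.

For $\tau\ge0$, consider the maximal nodes $V$ with $\sum_{U\supseteq V}|X_U|>\tau$. They partition the set $\{i:r_i>\tau\}$. For $i$ in such a node, maximality gives $r_i-\tau\le\sum_{U:\,i\in U\subseteq V}|X_U|$. The hypothesis and (1) now yield
$$\sum_i(r_i-\tau)_+\le M\sum_{i:\,r_i>\tau}h_i.$$
Multiply by $q(q-1)\tau^{q-2}$ and integrate over $\tau>0$. With Hölder's inequality, this gives
$$\|\mathbf r\|_q^q\le qM\sum_ih_ir_i^{q-1}\le qM\|\mathbf h\|_q\|\mathbf r\|_q^{q-1}.$$
Dividing by $\|\mathbf r\|_q^{q-1}$ proves the lemma. ∎

*Proof of Theorem 3.1.* Put $\lambda=200$, and let $\pi$ be optimal. Comparison with the identity ordering gives $\|\boldsymbol l^{(\pi)}\|_1\le(\lambda+3)d$. The rule is symmetric under reversal, so we may assume $\pi(1)<\pi(d)$. We first prove that
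$$|\pi(i)-i|\le d/25\qquad\text{for all }i.\tag{7}$$

For a cut $y\in[d-1]$, call an index $i$ *low* if $\pi(i)\le y$, and *high* otherwise. Let $N(y)$ count the indices $i$ whose window $[i-\lambda,i+\lambda]\cap[d]$ contains both kinds. The window of $i$ is counted for at most $2l_i^{(\pi)}$ cuts, so
$$\sum_yN(y)\le(2\lambda+6)d.\tag{8}$$
Call $c$ a *change* if $c$ and $c+1$ are of different kinds. Then every index in $[c+1-\lambda,c+\lambda]\cap[d]$ is counted in $N(y)$. There are always at least $\lambda$ such indices, and there are $2\lambda$ if $\lambda\le c\le d-\lambda$.

Let $6\lambda\le y\le d-6\lambda$. Both kinds occur in $[\lambda,d-\lambda]$, so we can fix a change $c$ there, and $N(y)\ge2\lambda$. If another change is at distance at least $2\lambda$ from $c$, then $N(y)\ge3\lambda$. Otherwise call $y$ *clean*. By (8), at most $6d/\lambda+24\lambda$ cuts in this range are not clean. Counting the cuts outside the range as well, at most $6d/\lambda+36\lambda$ cuts are not clean.

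For a clean cut, the indices up to $c-2\lambda+1$ are all of one kind, and so are those from $c+2\lambda$ on. Fewer than $4\lambda$ indices lie between these groups, while each kind has at least $6\lambda$ members. The two groups are therefore nonempty and of opposite kinds. The first is low because $\pi(1)<\pi(d)$. It follows that $|y-c|<2\lambda$. Hence every $i\le y-4\lambda$ is low, and every $i\ge y+4\lambda$ is high.

For any index $i$, no cut with $i+4\lambda\le y<\pi(i)$ or $\pi(i)\le y\le i-4\lambda$ can thus be clean. This gives
$$|\pi(i)-i|\le6d/\lambda+40\lambda\le d/25,$$
which is (7).

By (7), every band edge has length less than $d/2$, and the indices $d/3$ and $2d/3$ lie in the middle half of the packing. The pair $(d/4,\,3d/4+1)$ therefore gives a zero rectangle of area $d^2/16$. So both sides of a largest rectangle $(i,j)$ are at least $d/16$, and (7) implies $\pi(1)\le i$ and $\pi(d)\ge j$. The two outlying edges now force $\pi(2d/3)<j$ and $\pi(d/3)>i$. The cross consequently has at least $d/3-2d/25>d/4$ indices, and every entry of $\mathbf r$ exceeds $d/4$.

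On the other hand, remove the indices $1$ and $d$, and then bisect recursively with $\lambda$ consecutive indices. This gives a structure with all $r_i=O(\log d)$, and the bound on the loss follows. ∎
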